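# Minimum Aggregate Play and Maximum Welfare in Strategic Interaction on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadha and Kulkarni [6] estimated the largest aggregate play among the Nash equilibria of the network public goods game with substitutability factor $\delta$. We ask how small aggregate play can be. For every $\delta\in(0,1)$ we give a lower bound that holds in all equilibria and depends only on the numbers of nodes and links. At each fixed average degree the bound is asymptotically exact as the population grows, and it is positive precisely when the average degree is below $2\lceil1/\delta\rceil$. As a consequence we determine, in the large population limit, the highest equilibrium welfare per agent attainable with a given number of links per agent. We also show that on a forest, for every $\delta\in(0,1)$, any two equilibria have aggregate play within a factor $1+\delta$ of each other. This factor is best possible for $\delta\ge(\sqrt5-1)/2$, whereas at $\delta=1$ the ratio is unbounded.

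## 1 Introduction

In the public goods game of Bramoullé and Kranton [3], agents occupy the nodes of a network and benefit from the efforts of their neighbours. Bramoullé, Kranton and D'Amours [4] discount a neighbour's effort by a factor $\delta$. These games can have many equilibria, so a planner needs estimates that can be read off the network. Pandit and Kulkarni [10] showed that for $\delta=1$ the maximum aggregate play is the independence number. Chadha and Kulkarni [5, 6] bounded the maximum for $\delta$ close to 1, and on trees for $\delta\ge1/2$.

A planner who cannot select the equilibrium also needs to know how far below this maximum the outcome may fall. For $\delta=1$ there is no useful guarantee even on trees, since the centre of a star may do all the work. However, a large star has only one equilibrium when $\delta<1$, and in it all the leaves work [6, Theorem 4.2]. This suggests our question: *does imperfect substitutability force a sparse network to exert substantial effort in every equilibrium, and exactly how much?*

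Let $0<\delta<1$ and $k=\lceil1/\delta\rceil$, and take the effort of an isolated agent as the unit. Let $\varphi$ be the piecewise linear function that equals $1/(1+\delta d)$ at $d=0,1,\dots,\lceil k/2\rceil$, then falls linearly to zero at $2k$, and stays there. We prove three results.

1. On a network with $n$ nodes and average degree $D$, every equilibrium has aggregate play at least $n\varphi(D)$. For each $D$ this is asymptotically best possible (Theorem 3.2).
2. The highest equilibrium welfare per agent among networks of average degree at most $D$ converges, as $n\to\infty$, to an explicit concave envelope. It is approached by disjoint unions of small cliques and complete bipartite networks (Theorem 3.3).
3. On a forest, the maximum aggregate play is less than $1+\delta$ times the minimum. The constant cannot be lowered when $\delta\ge(\sqrt5-1)/2$ (Theorem 4.3).

Thus, on trees, estimates of the maximum apply to every equilibrium up to a factor smaller than 2, however close $\delta$ is to 1.

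The closest earlier results that we know are the following. For $\delta=1$, the minimum aggregate play was found in [10] for forests and regular networks. When $\delta$ is small relative to the lowest eigenvalue of the network, the potential of [4] is concave and yields the bound $n/(1+\delta D)$. This resembles Turán's bound on the independence number [11], but it is false for general equilibria. Spectral conditions also restrict the supports of stable equilibria [4, 9], while we assume no stability. A theorem of Fink and Jacobson [7] bounds the number of active agents, but not their efforts, which can be arbitrarily small. Efficient networks for strategic complements were studied in [2], and core–periphery networks arise in the network formation model of [8].

Our main proof is a discharging argument. Each link is divided between its endpoints according to a nonlinear function of their efforts, so that an agent who works little must receive many links.

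### 1.1 Organisation of the paper

Section 2 gives the model and background. Section 3 treats aggregate play and welfare on general networks, and Section 4 treats trees. Section 5 concludes. The longer proofs are in Appendix A.

## 2 Model

Let $G$ be a simple graph with node set $V$, with $n\ge1$ nodes, $m$ links and adjacency matrix $A$. Its average degree is $2m/n$, and $N(v)$ is the set of neighbours of $v$. Agent $v$ chooses $x_v\ge0$ and obtains the utility
$$b\Big(x_v+\delta\sum_{u\in N(v)}x_u\Big)-cx_v,$$
where $b$ is increasing, differentiable and strictly concave, and $c>0$. As in [6], $b'(e^*)=c$ for some $e^*>0$. We choose units so that $e^*=1$.

The aggregate play is $E(x)=\sum_vx_v$, and the welfare $W(x)$ is the sum of the utilities. We write $E_*(\delta,G)$ and $E^*(\delta,G)$ for the minimum and maximum of $E$ over Nash equilibria, and $W^*(\delta,G)$ for the maximum of $W$. Unless stated otherwise,
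$$0<\delta<1,\qquad\lambda=1/\delta,\qquad k=\lceil\lambda\rceil\ge2,\qquad h=\lceil k/2\rceil .$$

### 2.1 Characterization of Nash equilibria

Let $\mathbf e$ be the all-ones vector. Equilibria exist, and they are the solutions of the linear complementarity problem [4, 6]
$$x\ge0,\qquad(I+\delta A)x\ge\mathbf e,\qquad x^\top\big((I+\delta A)x-\mathbf e\big)=0.\tag{1}$$
An agent is *active* if $x_v>0$, and is a *free rider* otherwise. The active agents induce the *active network*. Each active agent satisfies
$$\sum_{u\in N(v)}x_u=\lambda(1-x_v).\tag{2}$$
The following facts are immediate from (1); compare [5, Lemma 3.1].

**Lemma 2.1.** *Let $x$ be an equilibrium.*

*(a) We have $0\le x_v\le1$ for all $v$, and $x_u+\delta x_v\le1$ whenever $u$ and $v$ are adjacent.*

*(b) Every free rider has at least $k$ active neighbours.*

*(c) The restriction of $x$ to the active network, or to one of its components, is an equilibrium of that network.*

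### 2.2 The game with $\delta=1$

For $\delta=1$, the characteristic vector of every maximal independent set is an equilibrium [3]. On a forest, $E_*$ and $E^*$ are the smallest and largest sizes of such a set [10]. A star on $n\ge2$ nodes therefore has $E^*/E_*=n-1$.

### 2.3 Known lower bounds

If $I+\delta A$ is positive definite, the unique equilibrium $x$ maximizes $2\mathbf e^\top y-y^\top(I+\delta A)y$ over $y\ge0$ [4]. The maximum equals $E(x)$, and constant test vectors give $E(x)\ge n^2/(n+2\delta m)$. Without definiteness, an equilibrium is only a stationary point of this function, and the argument fails.

A set containing at least $k$ neighbours of every outside node has size at least $n-m/k$ [7]. By Lemma 2.1(b), this bounds the number of active agents. We use the same count of links for free riders. The difficulty lies with active agents whose efforts are small.

## 3 Aggregate play and welfare

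### 3.1 Minimum aggregate play

Two kinds of network will be extremal.

**Example 3.1.** On the clique $K_{d+1}$, the profile in which everyone plays $1/(1+\delta d)$ is an equilibrium.

On the complete bipartite network $K_{j,r}$ with $j\ge k$, the profile in which the $j$ core agents play 1 and the other $r$ agents free ride is an equilibrium. The average degree is below $2j$. As $r\to\infty$, play per agent tends to 0 and welfare per agent tends to $b(\delta j)$. □

Let $\varphi:[0,\infty)\to[0,1]$ interpolate linearly between the points
$$\Big(d,\frac1{1+\delta d}\Big)\quad(d=0,1,\dots,h)\qquad\text{and}\qquad(2k,0),$$
and let it vanish beyond $2k$. Each linear piece of $\varphi$ will come from the next proposition.

Call a pair of real numbers $0\le p\le q$ *admissible* if

- no integer lies strictly between $p$ and $q$,
- $\lambda+p+q\le2k$, and
- either $p=0$ or $\lambda+q\ge k+1$.

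**Proposition 3.1.** *For an admissible pair $(p,q)$, put*
$$\kappa=\frac{\lambda+p+q}2,\qquad\gamma=\frac{(\lambda+p)(\lambda+q)}{2\lambda}.$$
*Every equilibrium $x$ on every network satisfies $\gamma E(x)\ge\kappa n-m$.*

The proof is in Appendix A.1. Let $\mathcal G(n,D)$ be the set of networks, not necessarily connected, with $n$ nodes and average degree at most $D$.

**Theorem 3.2.** *For every $\delta\in(0,1)$ and every network $G$,*
$$E_*(\delta,G)\ge n\,\varphi(2m/n).$$
*Moreover, for every fixed $D\ge0$,*
$$\lim_{n\to\infty}\ \min_{G\in\mathcal G(n,D)}\frac{E_*(\delta,G)}n=\varphi(D).$$

*Proof.* Proposition 3.1 says that $E(x)/n\ge L(2m/n)$, where $L(t)=(\kappa-t/2)/\gamma$. This line agrees with $1/(1+\delta t)$ at $t=p$ and $t=q$, and it vanishes at $\lambda+p+q$.

For integers $0\le d<h$, the pair $(d,d+1)$ is admissible. Indeed, $\lambda+2d+1\le k+2h-1\le2k$, and $\lambda+d+1>k+1$ if $d\ge1$. This pair gives the piece of $\varphi$ on $[d,d+1]$.

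For the piece on $[h,2k]$, let $p\le q$ be the two numbers
$$h\qquad\text{and}\qquad h'=2k-\lambda-h=\lfloor k/2\rfloor+(k-\lambda).$$
Both lie in $[\lfloor k/2\rfloor,\lfloor k/2\rfloor+1]$, and $\lambda+p+q=2k$. If $k\ge3$, then $q\ge2$ and so $\lambda+q>k+1$. If $k=2$, then $\lambda+h'=3$. Hence this pair is admissible too. Beyond $2k$ the inequality is trivial.

Since $\varphi$ is nonincreasing, it remains to construct networks that approach it. If $D\ge2k$, use $K_{k,n-k}$. Otherwise write $D=(1-\theta)t_1+\theta t_2$, where $t_1<t_2$ are consecutive members of $\{0,1,\dots,h,2k\}$. Allocate $\lfloor\theta n\rfloor$ nodes to $t_2$ and the rest to $t_1$. Arrange the nodes allocated to a value $d\le h$ in copies of $K_{d+1}$, and those allocated to $2k$ in one $K_{k,r}$. Leave the boundedly many remaining nodes isolated. This network lies in $\mathcal G(n,D)$, and Example 3.1 gives it an equilibrium with aggregate play $n\varphi(D)+O(1)$. ∎

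**Example 3.2.** For $1/2\le\delta<1$ we have $k=2$ and $h=1$. The pairs $(0,1)$ and $(1,3-\lambda)$ give
$$E(x)\ge n-\frac{2\delta m}{1+\delta}\qquad\text{and}\qquad E(x)\ge\frac{2(2n-m)}{3(1+\delta)}.\tag{3}$$
Thus a network of average degree at most 3 has aggregate play above $n/6$ in every equilibrium, uniformly in this range of $\delta$. At $\delta=1$ its aggregate play can be 1. □

### 3.2 Maximum welfare

Consider a planner who chooses the network subject to a budget of links. Let $\psi$ be the least concave function on $[0,\infty)$ whose graph lies on or above the points
$$\Big(d,\ b(1)-\frac c{1+\delta d}\Big)\quad(d=0,\dots,h),\qquad\big(2j,\ b(\delta j)\big)\quad(j=k,k+1,\dots).\tag{4}$$
It is finite because $b$ is concave. It is nondecreasing because it is concave and bounded below on $[0,\infty)$.

**Theorem 3.3.** *For every $\delta\in(0,1)$, every benefit function as in Section 2 and every network $G$,*
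$$W^*(\delta,G)\le n\,\psi(2m/n).$$
*Moreover, for every fixed $D\ge0$,*
$$\lim_{n\to\infty}\ \max_{G\in\mathcal G(n,D)}\frac{W^*(\delta,G)}n=\psi(D).$$

*Proof.* We first note that $b(1)-c\varphi\le\psi$. This holds at $0,\dots,h$ by definition, and on $[2k,\infty)$ because $b(1)\le b(\delta k)$. It holds in between because $\psi$ is concave.

Let $x$ be an equilibrium whose active network has $n'$ nodes and $m'$ links. Each active agent has benefit $b(1)$. By Lemma 2.1(c) and Theorem 3.2, the total utility of these agents is at most $n'\psi(2m'/n')$.

A free rider $v$ with $j_v\ge k$ active neighbours has utility at most $b(\delta j_v)\le\psi(2j_v)$. Since $m'+\sum_vj_v\le m$, Jensen's inequality and monotonicity give $W(x)\le n\psi(2m/n)$.

Conversely, $\psi(D)$ is the supremum of the heights at $D$ of segments joining two points of (4). Each point corresponds to a family in Example 3.1. The allocation of nodes used for Theorem 3.2 therefore attains any such height in the limit. ∎

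For example, when $\delta\ge1/2$ the planner loses nothing asymptotically by using only isolated agents, pairs and complete bipartite networks.

## 4 Aggregate play for tree networks

### 4.1 A bound in terms of the number of nodes

**Corollary 4.1.** *On a forest with $n$ nodes, every equilibrium satisfies*
$$E(x)\ge\frac{2(n+1)}{3(1+\delta)}\quad\text{if }\tfrac12\le\delta<1,\qquad\qquad E(x)>\frac n{1+2\delta}\quad\text{if }0<\delta<\tfrac12 .$$

*Proof.* The first bound follows from (3) and $m\le n-1$. If $\delta<1/2$, then $h\ge2$, so $\varphi(2m/n)>\varphi(2)=1/(1+2\delta)$. ∎

The second bound is asymptotically exact on line networks. There Lemma 2.1(b) excludes free riders, and summing (2) gives $(1+2\delta)E(x)\le n+2\delta$. The next example shows that the first bound is asymptotically exact for $\delta\ge(\sqrt5-1)/2$.

**Example 4.1.** Let $(\sqrt5-1)/2\le\delta<1$. Consider the starlike tree with centre $o$ and $r\ge2$ legs $o\,u_i\,v_i\,w_i$, so that $n=3r+1$. It has the following two equilibria.

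| | $o$ | $u_i$ | $v_i$ | $w_i$ | Total |
|---|---|---|---|---|---|
| $x$ | $1$ | $0$ | $\frac1{1+\delta}$ | $\frac1{1+\delta}$ | $1+\frac{2r}{1+\delta}$ |
| $y$ | $0$ | $1$ | $0$ | $1$ | $2r$ |

The condition for $u_i$ to free ride in $x$ is $\delta\big(1+\frac1{1+\delta}\big)\ge1$, that is, $\delta^2+\delta\ge1$. The same threshold appears for independent clique solutions in [5]. As $r\to\infty$, the ratio $E(y)/E(x)$ tends to $1+\delta$. □

### 4.2 Comparing equilibria

The maximum aggregate play on a tree can be close to $n$, so Corollary 4.1 alone does not give the factor $1+\delta$. We also need a property of the active network.

**Lemma 4.2.** *If $1/2\le\delta<1$, no node of the active network of an equilibrium is adjacent to two leaves of that network.*

*Proof.* Suppose such a node plays $z\in(0,1]$. Each of the two leaves plays $1-\delta z$, so $1\ge z+2\delta(1-\delta z)$. This says that $(2\delta^2-1)z\ge2\delta-1$. But $(2\delta^2-1)z<(2\delta-1)z\le2\delta-1$. ∎

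**Theorem 4.3.** *For every forest $G$ and every $\delta\in(0,1)$,*
$$E^*(\delta,G)<(1+\delta)\,E_*(\delta,G).$$
*For $\delta\ge(\sqrt5-1)/2$, no smaller constant works for all trees. For $\delta<1/2$, the constant can be replaced by $1+\delta^2+2\delta^3$.*

The proof is in Appendix A.2. The maximum aggregate play is at least the independence number $\alpha(G)$ [6, Theorem 3.2]. Hence every equilibrium on a forest has aggregate play greater than $\alpha(G)/(1+\delta)$.

## 5 Conclusion

For every $\delta\in(0,1)$ and every fixed bound on the average degree, we found the limiting values of the least equilibrium play per agent and the greatest equilibrium welfare per agent. On forests, the choice of equilibrium changes aggregate play by a factor below $1+\delta$.

We have not determined the best factor for forests when $\delta<(\sqrt5-1)/2$. Also, the extremal networks of Section 3 are generally disconnected, and requiring connectivity may change the limits.

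## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

Fix an admissible pair, and put $\mu=1/(1+\delta p)$ and $\beta=1/(2\mu)$. Then
$$\gamma=\beta(\lambda+q),\qquad\kappa=\beta\lambda+\frac q2\le k,\qquad\gamma-\kappa=\frac{\delta pq}2\ge0,\qquad1-\mu=\delta p\mu\le\delta q\mu.\tag{5}$$
If $\mu<1$, admissibility also gives $\gamma\ge\beta(k+1)$.

We shall distribute the links so that each agent $v$ receives at least $\kappa-\gamma x_v$. Summing over the agents then proves the proposition.

#### Step 1: An auxiliary inequality

For $\mu\le a<1$, define
$$F(a)=\frac{\delta(\kappa-\gamma a)}{1-a}=\beta\Big(1-\delta q\,\frac{a-\mu}{1-a}\Big).$$
This function is concave. Since $1-a\le\delta q\mu$, it satisfies
$$F(a)\le\frac{2\mu-a}{2\mu^2}\le\beta.\tag{6}$$
For $0\le z\le\mu$ and $0\le a<1$, define
$$P_z(a)=\begin{cases}\frac12+\beta(a-z),&a\le\mu,\\[2pt]1-zF(a),&a\ge\mu.\end{cases}$$
The two formulas agree at $a=\mu$. For a list $\mathbf a=(a_1,\dots,a_j)$ with entries in $[0,1)$, let
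$$X(z;\mathbf a)=\sum_{i=1}^jP_z(a_i)+\gamma z-\kappa .$$
This is affine in $z$. Call $(z;\mathbf a)$ *balanced* if $\sum_ia_i=\lambda(1-z)$.

**Lemma A.1.** *Let $(z;\mathbf a)$ be balanced, with $0\le z\le\mu$. Then $X(z;\mathbf a)\ge0$ if either*

*(i) all $a_i\le\mu$, or*

*(ii) $\sum_i\max(a_i,\mu)\le\lambda$.*

*In particular, the conclusion holds whenever $j\le k-1$.*

*Proof.* The definition of $P_z$ can be written as
$$P_z(a)=\beta\Big[\mu-z+a+(a-\mu)^+\Big(\frac{\delta qz}{1-a}-1\Big)\Big].$$
Balance and (5) then give $X(z;\mathbf a)=\beta R(z)$, where
$$R(t)=(j-q)(\mu-t)+\sum_i(a_i-\mu)^+\Big(\frac{\delta qt}{1-a_i}-1\Big).$$

Under (i) the sum vanishes, and the claim is clear if $j\ge q$. Otherwise $j\le p$, by admissibility. Then $\lambda(1-z)\le p\mu=\lambda(1-\mu)$, which forces $z=\mu$ and $R(z)=0$.

Now assume that (ii) holds and (i) fails, so that $\mu<1$. Put $a_i'=\max(a_i,\mu)$ and $z_0=1-\delta\sum_ia_i'\in[0,z]$. The function $R$ is affine, and $R(\mu)\ge0$ by (5). It therefore suffices to show that $R(z_0)\ge0$. The pair $(z_0;\mathbf a')$ is balanced and has the same function $R$, so $\beta R(z_0)=X(z_0;\mathbf a')$.

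If $j\ge k$, then (6) gives $\sum_iP_{z_0}(a_i')\ge k(1-\beta z_0)\ge\kappa-\gamma z_0$, as required.

If $j\le k-1$, use the convexity of $P_{z_0}$ on $[\mu,1)$ to replace the $a_i'$ by their mean $a\ge\mu$. Substituting $z_0=1-\delta ja$ gives
$$\frac{X(z_0;a,\dots,a)}\beta=\delta\mu(j-p)(j-q)+j(a-\mu)(1-\delta j)\Big(\frac{\delta qa}{1-a}-1\Big).$$
The first term is nonnegative by admissibility. The second is nonnegative because $\delta j<1$ and $\delta qa\ge\delta q\mu\ge1-a$. ∎

#### Step 2: The division of links

Let $x$ be an equilibrium. Discard the links between two free riders. Give each link between a free rider and an active agent to the free rider. Each free rider then receives at least $k\ge\kappa$. An active agent without active neighbours plays 1 and receives $0\ge\kappa-\gamma$.

All remaining agents have efforts in $(0,1)$. Divide a link between two of them, with efforts $z$ and $a$, as follows.

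- If $a\ge z$ and $a\ge\mu$, the agent playing $a$ receives $zF(a)$ and the other receives $1-zF(a)$. Break a tie $a=z$ arbitrarily.
- If $a,z<\mu$, the agent playing $z$ receives
$$\frac12+\frac{a-z}{2\min\{\mu,M(a,z)\}},\qquad\text{where }M(a,z)=\max\{a+\delta z,\ z+\delta a\}.\tag{7}$$
The other agent receives the same expression with $a$ and $z$ exchanged.

The two shares always sum to 1. They need not be nonnegative.

Consider an agent with effort $z\ge\mu$. If $a\ge\mu$, then (6) gives
$$aF(z)+zF(a)\le1-\frac{(a-\mu)(z-\mu)}{\mu^2}\le1.$$
So this agent receives at least $aF(z)$ from every active neighbour with effort $a$. By (2), its total is at least $\lambda(1-z)F(z)=\kappa-\gamma z$.

#### Step 3: Reduction for an agent with effort $0<z<\mu$

Let $g(a)$ be the share that this agent receives from a neighbour with effort $a$, extended by (7) to $g(0)=0$. Put $\xi=\mu-\delta z>0$. From the definitions,
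$$g\ge0\text{ on }[0,\mu),\qquad g\ge P_z\text{ on }[z,\mu),\qquad g=P_z\text{ on }[\xi,1).$$

We claim that $g$ is concave on $[0,\xi]$. Let
$$H(a)=\frac12+\frac{a-z}{2M(a,z)}=\begin{cases}\dfrac{(1+\delta)a}{2(z+\delta a)},&a\le z,\\[8pt]1-\dfrac{(1+\delta)z}{2(a+\delta z)},&a\ge z.\end{cases}$$
Both pieces are concave and their derivatives agree at $z$, so $H$ is concave. On $[0,\xi]$ we have $g=H$ if $z\le\xi$, and $g=\min(H,P_z)$ if $z>\xi$. This proves the claim.

Consider the list of efforts of the agent's active neighbours. If two entries lie in $(0,\xi)$, move them apart with their sum fixed until one reaches $0$ or $\xi$. By concavity, this does not increase the sum of their $g$-values. Repeat this operation and discard zeros. We obtain a list $\mathbf a=(a_1,\dots,a_j)$ in $[\xi,1)$ and one further number $s\in[0,\xi)$, possibly zero, such that $(z;\mathbf a,s)$ is balanced. It suffices to prove that
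$$T:=X(z;\mathbf a)+g(s)\ge0 .$$

Put $\bar z=z+\delta s$, so that $(\bar z;\mathbf a)$ is balanced. Since $s+\delta z<\mu$,
$$g(s)=P_z(s)\ \text{ if }\bar z\ge\mu,\qquad\qquad g(s)=H(s)\ \text{ if }\bar z<\mu.\tag{8}$$

#### Step 4: Proof that $T\ge0$

*Case 1: no $a_i$ exceeds $\mu$, or $j\le k-2$.*

One of the conditions of Lemma A.1 holds for $\mathbf a$, and also for $\mathbf a$ with one entry from $[0,\mu)$ appended. If $s\ge z$ or $\bar z\ge\mu$, then $g(s)\ge P_z(s)$, and so $T\ge X(z;\mathbf a,s)\ge0$.

Otherwise $s<z$ and $\bar z<\mu$. Put $t_1=\bar z/(1+\delta)$, and consider the affine function
$$\tau(t)=X(\bar z-\delta t;\mathbf a)+\frac{(1+\delta)t}{2\bar z},\qquad0\le t\le t_1.$$
We have $s<t_1$, and $\tau(s)=T$ by (8). Lemma A.1 gives
$$\tau(0)=X(\bar z;\mathbf a)\ge0,\qquad\tau(t_1)=X(t_1;\mathbf a)+\tfrac12=X(t_1;\mathbf a,t_1)\ge0,$$
since $(t_1;\mathbf a,t_1)$ is balanced. Hence $T\ge0$.

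*Case 2: some $a_i$ exceeds $\mu$, and $j\ge k$.*

Here $\mu<1$, so $\gamma\ge\beta(k+1)$. An entry above $\mu$ has $P_z(a_i)\ge1-\beta z$ by (6). An entry in $[\xi,\mu]$ has $P_z(a_i)\ge1-(1+\delta)\beta z>0$. Since $(k-1)\delta<1$,
$$\sum_iP_z(a_i)\ge k-\big(k+(k-1)\delta\big)\beta z\ge k-(k+1)\beta z\ge\kappa-\gamma z.$$
Together with $g(s)\ge0$, this gives $T\ge0$.

*Case 3: some $a_i$ exceeds $\mu$, and $j=k-1$.*

At most $k-2<\lambda-1$ entries lie below $\mu$, each by at most $\delta z$. Therefore
$$\Delta:=\sum_i(\mu-a_i)^+\le(1-\delta)z .$$

If $\bar z\ge\mu$, the list $(\mathbf a,s)$ satisfies condition (ii) of Lemma A.1, because
$$\sum_i\max(a_i,\mu)+\mu=\lambda(1-\bar z)+\Delta+\mu\le\lambda-\mu(\lambda+\delta-2)\le\lambda .$$
By (8), $T=X(z;\mathbf a,s)\ge0$.

Suppose now that $\bar z<\mu$. Lemma A.1 gives $X(\bar z;\mathbf a)\ge0$, and direct evaluation gives
$$X(0;\mathbf a)=k-1-\beta\Delta-\kappa\ge-(1+\beta\Delta).$$
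Since $X$ is affine in its first argument,
$$X(z;\mathbf a)\ge-Q,\qquad\text{where }Q=\frac{\delta s}{\bar z}(1+\beta\Delta).$$
By (8), it remains to show that $Q\le H(s)$.

If $s\le z$, then $\beta\Delta\le(1-\delta)/2$ gives $Q\le(1+\delta)s/(2\bar z)=H(s)$.

If $s>z$, then $\delta\beta s\le1/2$ and $\bar z\le s+\delta z$ give
$$1-Q=\frac{z-\delta\beta s\Delta}{\bar z}\ge\frac{(1+\delta)z}{2\bar z}\ge\frac{(1+\delta)z}{2(s+\delta z)}=1-H(s).$$

Thus every agent $v$ receives at least $\kappa-\gamma x_v$, and at most $m$ links have been distributed. ∎

### A.2 Proof of Theorem 4.3

Example 4.1 proves the assertion about sharpness. For the inequalities we may assume that $G$ is a tree. Let $x$ and $y$ be equilibria, and root $G$ at an agent that is active in $x$.

*Case 1: $1/2\le\delta<1$.*

Let $T_1,\dots,T_r$ be the components of the active network of $x$, and let $n_i$ be the number of nodes of $T_i$. By Lemma 2.1(c) and Corollary 4.1,
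$$\tfrac23(n_i+1)\le(1+\delta)\sum_{v\in T_i}x_v.\tag{9}$$

Each free rider of $x$ has at least two active neighbours, and hence an active child. Choose one such child and attach the free rider to its component. That child is the top node of its component, so each $T_i$ receives at most one free rider. The component containing the root receives none. The resulting rooted subtrees $B_1,\dots,B_r$ partition $V$.

By Lemma 4.2, no node of $B_i$ has two children that are childless in $B_i$. If $|B_i|\ge2$, it follows that $B_i$ can be partitioned into paths with at least two nodes each. This is a simple case of the path factor theorem of [1], and it can be seen directly. Descend from the top of $B_i$ until a childless node is reached, choosing a childless child whenever there is one. Every subtree left after removing this path has at least two nodes, so the procedure can be repeated.

Cut these paths into paths on two or three nodes. By Lemma 2.1(a), two adjacent nodes have total $y$-effort at most $2/(1+\delta)\le4/3$. For a path $uvw$,
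$$y_u+y_v+y_w\le(y_u+\delta y_v)+(y_w+\delta y_v)\le2.$$
So the $y$-effort on $B_i$ is at most $\frac23|B_i|$ if $|B_i|\ge2$, and at most 1 if $|B_i|=1$. In both cases
$$\sum_{v\in B_i}y_v\le\tfrac23(n_i+1),$$
with strict inequality when $T_i$ received no free rider. Summing over $i$ and using (9) gives $E(y)<(1+\delta)E(x)$.

*Case 2: $0<\delta<1/2$.*

Put $w=y-x$, so that $|w_v|\le1$ for all $v$. By (1),
$$w^\top(I+\delta A)w=E(y)+E(x)-2y^\top(I+\delta A)x\le E(x)-E(y).$$
Let $\pi(v)$ denote the parent of $v$. Then
$$E(y)-E(x)\le\sum_{v\ne\text{root}}\big(-w_v^2-2\delta w_vw_{\pi(v)}\big)\le\delta^2\sum_{v\ne\text{root}}w_{\pi(v)}^2<\delta^2n .$$
Corollary 4.1 gives $n<(1+2\delta)E(x)$. Hence $E(y)<(1+\delta^2+2\delta^3)E(x)$. Finally, $\delta^2+2\delta^3<\delta$ for $\delta<1/2$. ∎
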